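# Nonlinear Rescaling in Convex Optimization: Sharp Rates for Every Modulus of Smoothness and Linear Convergence for Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Nonlinear Rescaling (NR) method with dynamic scaling parameters, exact primal minimization and any fixed penalty parameter $k>0$. The problem is a differentiable convex program with a Slater point and a nonempty bounded solution set. Let $\omega$ be a concave modulus of continuity of the gradients of the data at one solution. For every transformation in Polyak's class $\Psi$, we show that after $\mathcal O\big(\int_\varepsilon^1\omega(h)h^{-2}dh\big)$ steps every iterate has constraint violation, duality gap and objective error at most $\varepsilon$. For each $\omega$ and each such transformation, this order is attained in the worst case.

If the gradients are Lipschitz near a solution, in particular if the data are $C^2$, then these errors and the whole dual sequence converge linearly from any positive starting multipliers. The ratio for the dual values is $\mathcal O(1/k)$. No second order condition, strict complementarity or uniqueness is needed. The linear rate also holds for the unmodified exponential, logarithmic and hyperbolic transformations.

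## 1 Introduction

Since Rockafellar's work [19], multiplier methods have been analyzed as Prox methods for the dual problem. Luque [13] related the speed of the Prox method to a growth condition at the solution set.

This paper concerns the NR method with the dynamic scaling rule of Tseng and Bertsekas [21], in which each scaling parameter is inversely proportional to its Lagrange multiplier. Ben-Tal and Zibulevsky [3] proved that the limit points of such methods are optimal for a class of transformations. For a quadratically regularized logarithmic kernel, Auslender, Teboulle and Ben-Tiba [1] proved convergence of the dual sequence and an $\mathcal O((ks)^{-1})$ bound in value, where $s$ is the number of steps.

Polyak [17] treated a wide class $\Psi$ of transformations. His main result, Theorem 4.1 of [17], assumes Slater's condition and a bounded solution set. It gives convergence in value and the bound $\mathcal O((ks)^{-1/2})$ for the smallest constraint violation and the smallest duality gap among the first $s$ iterates. He also obtained $o((ks)^{-1})$ for the dual values under strict complementarity, and a linear rate for large $k$ under the standard second order optimality conditions.

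Linear rates for related methods also rest on extra structure. Examples are linear constraints with a strictly convex objective [12], a special class of quadratically constrained problems [2], strict complementarity in conic programs [11], and metric subregularity of the Karush–Kuhn–Tucker (KKT) operator [9]. Lee and Park [10] derive linear and polynomial rates for Augmented Lagrangians from Hölder smoothness of the objective. They assume a uniformly convex objective and surjective linear equality constraints.

We show that smoothness alone controls the worst-case rate of the NR method, even for nonlinear and degenerate constraints.

Our first contribution is Theorem 4.1. Under the assumptions of [17, Theorem 4.1] and for fixed $k$, all iterates after
$$\mathcal O\Big(\int_\varepsilon^1\frac{\omega(h)}{h^2}\,dh\Big)$$
steps have violation, gap and objective error at most $\varepsilon$. Every differentiable convex program has a modulus $\omega$, and the integral is always $o(1/\varepsilon)$. The corresponding count in [17] is $\mathcal O(\varepsilon^{-2})$, for the best iterate. For $\nu$-Hölder gradients with $0<\nu<1$, the last iterate has error $\mathcal O(s^{-1/(1-\nu)})$. If $\int_0^1\omega(h)h^{-1}dh<\infty$, Slater's condition can be replaced by the existence of a Lagrange multiplier.

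Our second contribution is Theorem 5.1. When the gradients are Lipschitz near one solution, the multipliers and the same three errors converge linearly for every $k>0$. Under Slater's condition this includes the original exponential method of [21] with dynamic scaling, which lies outside the theory of [17].

Our third contribution is a matching lower bound for every modulus and every $\psi\in\Psi$ (Theorem 6.1).

Several ingredients are known. Lemma 2.1 combines Hoffman's bound [8] with the classical duality between smoothness and growth, as used in [10]. Turning growth into complexity is a familiar scheme [5, 7], and the interpolation in Lemma 3.2 is of the kind used by Nesterov [15]. Our conditions on $\psi$ are primal versions, with free constants, of kernel inequalities in [1]. The use of directions on the sphere in Lemma 3.4 is in the spirit of work on self-contracted curves [6, 14].

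Section 2 states the problem and proves a dual error bound. Section 3 describes the method and its basic estimates. Sections 4 and 5 contain the upper bounds, and Section 6 the lower bounds. Section 7 lists what is left open.

## 2 Statement of the Problem and Basic Assumptions

Let $f$ be convex and $c_1,\dots,c_q$ concave, all differentiable on $\mathbb R^n$, and write $c=(c_1,\dots,c_q)$. We consider
$$(\mathcal P)\qquad X^*=\operatorname{Argmin}\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,q\},$$
with optimal value $f^*$. The Lagrangian is $L(x,\lambda)=f(x)-(\lambda,c(x))$, and the dual function is $d(\lambda)=\inf_xL(x,\lambda)$. Let $L^*$ be the set of maximizers of $d$ on $\mathbb R^q_+$. The Euclidean distance from $y$ to a set $Y$ is denoted by $\rho(y,Y)$.

We use the following assumptions.

**A:** $X^*$ is nonempty and bounded.

**B:** There is $\hat x$ with $c_i(\hat x)>0$ for all $i$.

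**B′:** The KKT conditions have a solution.

Under A, assumption B implies B′. From now on A and B′ are in force, and $x^*\in X^*$ is fixed. By standard duality [18, §28], $\max d=f^*$ and
$$L^*=\{\lambda\in\mathbb R^q_+:\ \nabla_xL(x^*,\lambda)=0,\ (\lambda,c(x^*))=0\}.\tag{2.1}$$

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. It is a modulus *of the problem* if
$$\|\nabla F(x)-\nabla F(x^*)\|\le\omega(\|x-x^*\|)\quad\text{for }\|x-x^*\|\le1,\ \ F\in\{f,c_1,\dots,c_q\}.\tag{2.2}$$

Such an $\omega$ always exists. The gradients are continuous [18, §25], so one can take the least concave majorant of their largest deviation on the ball of radius $h$, and add $h$. If the gradients are $\nu$-Hölder near $x^*$, where $0<\nu\le1$, one can take $\omega(h)=\mu h^\nu$ for some $\mu>0$.

Concavity gives $\omega(2h)\le2\omega(h)$ and $\omega(h)\ge h\,\omega(1)$. We put
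$$I(\varepsilon)=\int_\varepsilon^1\frac{\omega(h)}{h^2}\,dh .$$

Hoffman's theorem [8] says that the distance to the solution set of a consistent linear system is at most a constant times the residual. Applied to (2.1), it gives $H>0$ such that
$$\rho(\lambda,L^*)\le H\big(\|\nabla_xL(x^*,\lambda)\|+(\lambda,c(x^*))\big),\qquad\lambda\in\mathbb R^q_+ .\tag{2.3}$$

**Lemma 2.1** *For all $\lambda\in\mathbb R^q_+$ and $0<h\le1$,*
$$\rho(\lambda,L^*)\le H\Big(\frac{f^*-d(\lambda)}{h}+(1+\|\lambda\|_1)\,\omega(h)\Big).$$

**Proof.** Let $p=\nabla_xL(x^*,\lambda)$ and $z=-hp/\|p\|$, with $z=0$ if $p=0$. By (2.2),
$$d(\lambda)\le L(x^*+z,\lambda)\le f^*-(\lambda,c(x^*))-h\|p\|+(1+\|\lambda\|_1)\,h\,\omega(h).$$
Divide by $h$, use $(\lambda,c(x^*))\ge0$ and $h\le1$, and apply (2.3). ∎

## 3 Nonlinear Rescaling and Quadratic Prox with a Fixed Metric

Let $\Psi_0$ be the class of concave functions $\psi$ with $\psi(0)=0$ that are $C^1$ on an interval $(t_0,\infty)$, $-\infty\le t_0<0$, and satisfy the following for some $0<m\le K$:

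$1^o$ $\ \psi'(t)>0$ and $1-t/m\le\psi'(t)\le(1+t/K)^{-1}$ for $t\ge0$;

$2^o$ $\ \psi'(t)\ge1+|t|/K$ for $t_0<t\le0$.

If $t_0$ is finite, we require $\psi(t)\to-\infty$ as $t\downarrow t_0$, and set $\psi=-\infty$ on $(-\infty,t_0]$. The subclass $\Psi_1\subset\Psi_0$ is defined by the additional property

$3^o$ $\ t_0=-\infty$ and $\psi'(t)\le1+|t|/m$ for $t\le0$.

The class $\Psi_0$ contains $1-e^{-t}$ and the modified barrier transformations $\ln(1+t)$ and $t/(1+t)$ of [16]. One can take $m=K=1$ for the first two and $m=K=1/2$ for the third.

The class $\Psi_1$ contains the class $\Psi$ of [17], and so all five truncated transformations listed there. Indeed, each $\psi\in\Psi$ is $C^2$ on $\mathbb R$ and satisfies
$$\psi(0)=0,\quad\psi'(0)=1,\quad\psi'>0,\quad-1/m\le\psi''<0,$$
together with $\psi''\le-1/M$ on $(-\infty,0]$ and $\psi'(t)\le a/t$ for $t>0$. Integration gives $3^o$, the lower bound in $1^o$, and $2^o$ for any $K\ge M$. The upper bound in $1^o$ means that $t\psi'(t)/(1-\psi'(t))\le K$ for $t>0$. This function is continuous, tends to $1/|\psi''(0)|$ at $0$, and is at most $a/(1-\psi'(1))$ for $t\ge1$. Hence it is bounded.

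Given $k>0$ and $\lambda^0\in\mathbb R^q_{++}$, the NR method uses the scaling parameters $k_i^s=k/\lambda_i^s$ and generates
$$x^{s+1}\in\operatorname{Argmin}_x\Big\{f(x)-\sum_{i=1}^q\lambda_i^s(k_i^s)^{-1}\psi(k_i^sc_i(x))\Big\},\tag{3.1}$$
$$\lambda_i^{s+1}=\lambda_i^s\,\psi'(k_i^sc_i(x^{s+1})),\qquad i=1,\dots,q.\tag{3.2}$$
Any minimizer may be chosen in (3.1).

A minimizer exists for every $\psi\in\Psi_0$, because the closed convex function in (3.1) tends to $+\infty$ along each ray from $x^*$. To see this, suppose first that some $c_i$ drops below $c_i(x^*)$ on the ray. Then it decreases at least linearly. By $2^o$ its term grows at least quadratically or becomes infinite, while the other terms have affine minorants. Otherwise the ray is feasible, and $f$ grows at least linearly by A. In that case the other terms decrease at most logarithmically, by $1^o$.

We use the notation
$$\delta^s=\lambda^s-\lambda^{s-1},\quad a_s=\|\delta^s\|,\quad g^s=-kc(x^s),\quad\Delta_s=f^*-d(\lambda^s),\quad r_s=\rho(\lambda^s,L^*).$$
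As in [17], the constraint violation and the bound on the duality gap are
$$\mathrm v_s=\max\{0,-c_1(x^s),\dots,-c_q(x^s)\},\qquad d_s=\sum_{i}\lambda_i^s|c_i(x^s)|.$$
The error of the iterate $s$ is
$$e_s=\max\{\mathrm v_s,\ d_s,\ |f(x^s)-f^*|\}.$$

For $s\ge1$, formulas (3.1) and (3.2) give $\nabla_xL(x^s,\lambda^s)=0$, so $d(\lambda^s)=L(x^s,\lambda^s)$. Since $d(u)\le L(x^s,u)$, we have
$$k\,(d(u)-d(\lambda^s))\le(g^s,u-\lambda^s),\qquad u\in\mathbb R^q_+.\tag{3.3}$$

With $t=k_i^{s-1}c_i(x^s)$ we have $g_i^s=-\lambda_i^{s-1}t$ and $\delta_i^s=\lambda_i^{s-1}(\psi'(t)-1)$. Thus $g_i^s$ and $\delta_i^s$ have the same sign, and $1^o$–$3^o$ become
$$g_i^s\le K\delta_i^s\quad\text{if }\delta_i^s\ge0,\qquad\qquad\lambda_i^s|g_i^s|\le K\lambda_i^{s-1}|\delta_i^s|\quad\text{if }\delta_i^s<0,\tag{3.4}$$
$$m|\delta_i^s|\le|g_i^s|\quad\text{if }\delta_i^s<0\text{ or }\psi\in\Psi_1.\tag{3.5}$$
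Put $D_s=(g^s,\delta^s)$, which is a sum of nonnegative terms. From (3.3) with $u=\lambda^{s-1}$ and from (3.5),
$$0\le D_s\le k(\Delta_{s-1}-\Delta_s),\qquad\text{and}\quad D_s\ge m\,a_s^2\ \text{ if }\psi\in\Psi_1.\tag{3.6}$$

In [17] the NR step is written as a Quadratic Prox step in a metric that changes from step to step. The first inequality below compares it with a Quadratic Prox step in one fixed metric.

**Lemma 3.1** *Let $\psi\in\Psi_0$, $s\ge1$ and $u\in\mathbb R^q_+$. Then*
$$d(\lambda^s)\ge d(u)-Kk^{-1}\|u-\lambda^{s-1}\|^2,\tag{3.7}$$
$$k\,(d(u)-d(\lambda^s))\le2Ka_s\|u-\lambda^s\|+2Ka_s^2.\tag{3.8}$$

**Proof.** We estimate the terms $g_i^s(u_i-\lambda_i^s)$ of (3.3). Write $y=\lambda_i^{s-1}$ and $y'=\lambda_i^s$.

The term is positive only if $y<y'<u_i$ or $u_i<y'<y$. In the first case (3.4) bounds it by $K(y'-y)(u_i-y')\le K(u_i-y)^2$. In the second case (3.4) bounds it by
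$$Ky\,(y-y')(1-u_i/y')\le Ky\,(y-u_i)(1-u_i/y)=K(y-u_i)^2 .$$
Summation gives (3.7).

If $y'\ge y/2$, then $|g_i^s|\le2K|\delta_i^s|$ by (3.4). If $y'<y/2$, then $g_i^s<0$, and the term is at most $y'|g_i^s|\le Ky|\delta_i^s|\le2K(\delta_i^s)^2$. Summation and the Cauchy–Schwarz inequality give (3.8). ∎

**Lemma 3.2** *Let $\psi\in\Psi_0$. Then $\Delta_1\le Kr_0^2/k$, and for $s\ge1$ and $0\le\tau\le1$,*
$$\Delta_{s+1}\le(1-\tau)\Delta_s+Kk^{-1}\tau^2r_s^2.\tag{3.9}$$
*In particular, if $\Delta_s>0$, then*
$$\Delta_s-\Delta_{s+1}\ge\min\Big\{\frac{\Delta_s}{2},\ \frac{k\Delta_s^2}{4Kr_s^2}\Big\}.\tag{3.10}$$

**Proof.** Let $\bar\lambda$ be the projection of $\lambda^s$ on $L^*$. Apply (3.7) at step $s+1$ with $u=(1-\tau)\lambda^s+\tau\bar\lambda$, and use the concavity of $d$. This gives (3.9). The choice $s=0$, $u=\bar\lambda$ gives the bound on $\Delta_1$. For (3.10), take $\tau=\min\{1,k\Delta_s/(2Kr_s^2)\}$. ∎

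We call a number $\Lambda$ *admissible* if
$$\Lambda\ge1+\|\lambda^s\|_1\ \ (s\ge0),\qquad\Lambda\ge\|\lambda^*\|_1\ \text{ for some }\lambda^*\in L^*,\qquad\Lambda\,\omega(1)\ge\Delta_1 .$$
An admissible $\Lambda$ exists whenever the dual sequence is bounded. Under B, the inequality $d(\lambda^s)\le L(\hat x,\lambda^s)$ gives
$$\|\lambda^s\|_1\le\frac{f(\hat x)-f^*+Kr_0^2/k}{\min_ic_i(\hat x)},\qquad s\ge1.\tag{3.11}$$
So under B an admissible $\Lambda$ exists, and one value serves for all $k\ge1$.

**Lemma 3.3** *If $\psi\in\Psi_0$ and $\Lambda$ is admissible, then for $s\ge1$*
$$e_s\le2\Lambda k^{-1}\min\{Ka_s,\ \sqrt{KD_s}\}.$$

**Proof.** Denote the minimum by $R$. If $\delta_i^s\ge0$, then (3.4) gives $g_i^s\le Ka_s$ and $(g_i^s)^2\le Kg_i^s\delta_i^s\le KD_s$. Hence $g_i^s\le R$, and so $k\mathrm v_s\le R$.

If $\delta_i^s<0$, then (3.4) gives $\lambda_i^s|g_i^s|\le K\lambda_i^{s-1}a_s$. Since $\lambda_i^s<\lambda_i^{s-1}$, it also gives
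$$(\lambda_i^sg_i^s)^2\le K(\lambda_i^{s-1})^2g_i^s\delta_i^s\le K(\lambda_i^{s-1})^2D_s.$$
Hence $\lambda_i^s|g_i^s|\le\lambda_i^{s-1}R$. Summing over both kinds of indices, we get $kd_s\le2\Lambda R$.

Finally, $f(x^s)=d(\lambda^s)+(\lambda^s,c(x^s))\le f^*+d_s$ and $f^*\le L(x^s,\lambda^*)\le f(x^s)+\Lambda\mathrm v_s$. ∎

To pass from the best iterate to the last one, we show that a short step is never followed by a much longer one.

**Lemma 3.4** *Let $\psi\in\Psi_1$. Put $p_0=\lfloor(1+8K/m)^q\rfloor+1$ and $\Gamma=(12K/m)^{p_0}$. Then $a_T\le\Gamma a_l$ whenever $1\le l\le T$.*

**Proof.** We may assume $l<T$ and $a_T>0$. Put $\beta=m/(12K)$ and $\alpha_j=\beta^ja_T$. Suppose that $a_l\le\alpha_p$ for an integer $p\ge1$. It suffices to prove $p<p_0$.

For $j=1,\dots,p$, let $s_j$ be the last index in $[l,T]$ with $a_{s_j}\le\alpha_j$. Then $T>s_1\ge\dots\ge s_p$. Put
$$P_j=k\,(d(\lambda^T)-d(\lambda^{s_j})),\qquad R_j=\|\lambda^T-\lambda^{s_j}\|,$$
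so that $P_1\le\dots\le P_p$.

By (3.6), $P_j\ge m\sum_{s_j<s\le T}a_s^2$, and every $a_s$ in this sum exceeds $\alpha_j$. Therefore
$$P_j\ge m\alpha_jR_j,\qquad P_j\ge ma_T^2\ge8K\alpha_j^2.\tag{3.12}$$
Now (3.8) at $s=s_j$ yields
$$k\,(d(u)-d(\lambda^{s_j}))\le2K\alpha_j\|u-\lambda^{s_j}\|+P_j/4,\qquad u\in\mathbb R^q_+.\tag{3.13}$$
Taking $u=\lambda^T$, we get $P_j\le3K\alpha_jR_j$. In particular $R_j>0$, and $z_j=(\lambda^{s_j}-\lambda^T)/R_j$ is a unit vector.

Let $j<i\le p$. Then
$$m\alpha_jR_j\le P_j\le P_i\le3K\beta\alpha_jR_i=m\alpha_jR_i/4 .$$
So $R_j\le R_i$, and $u=\lambda^T+R_jz_i$ lies on the segment from $\lambda^T$ to $\lambda^{s_i}$. By concavity,
$$k\,(d(\lambda^T)-d(u))\le(R_j/R_i)P_i\le m\alpha_jR_j/4\le P_j/4 .$$
For this $u$, (3.13) gives $3P_j/4\le2K\alpha_jR_j\|z_i-z_j\|+P_j/4$. With (3.12) we obtain $\|z_i-z_j\|\ge m/(4K)$.

The open balls of radius $m/(8K)$ about $z_1,\dots,z_p$ are thus disjoint, and they lie in a ball of radius $1+m/(8K)$. Comparing volumes gives $p\le(1+8K/m)^q<p_0$. ∎

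## 4 Convergence and Complexity of the NR Method

The main theorem applies to every differentiable problem satisfying A and B. Assumption B can be weakened under the Dini condition
$$\int_0^1\frac{\omega(h)}{h}\,dh<\infty,\tag{4.1}$$
which holds for all Hölder moduli.

**Theorem 4.1** *Let A hold, let $\omega$ be a modulus of the problem, and let $\psi\in\Psi_1$, $k>0$, $\lambda^0\in\mathbb R^q_{++}$. Assume either B, or B′ and (4.1). Then the dual sequence is bounded. For any admissible $\Lambda$, any $0<\varepsilon\le1/2$ and all*
$$s\ \ge\ N(\varepsilon):=2+7\log_2\frac1\varepsilon+\frac{96KH^2\Lambda+2}{k}\,I(\varepsilon),$$
*the following hold.*

1) *$\Delta_s\le4\Lambda\,\varepsilon\,\omega(\varepsilon)$ and $\rho(\lambda^s,L^*)\le4H\Lambda\,\omega(\varepsilon)$.*

2) *$e_s\le C_1\varepsilon$, where $C_1=4K\Gamma\Lambda^{3/2}m^{-1/2}$.*

3) *Under (4.1), the dual sequence converges to some $\lambda^\infty\in L^*$, and*
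$$\|\lambda^s-\lambda^\infty\|\le C_2\int_0^\varepsilon\frac{\omega(h)}h\,dh$$
*with $C_2$ independent of $s$ and $\varepsilon$.*

**Proof.** We first count steps. Let $\Lambda\ge1$ and $T\le\infty$ be such that $1+\|\lambda^s\|_1\le\Lambda$ for all indices $1\le s\le T$. Put
$$h_j=2^{-j},\qquad E_j=\Lambda h_j\omega(h_j),\qquad j\ge0 .$$
Then $E_j\downarrow0$ and $E_{j-1}\le4E_j$. We say that an index $1\le s\le T$ has *level* $j\ge1$ if $E_j<\Delta_s\le E_{j-1}$. Let $n_j$ be the number of such indices. They are consecutive, because $\Delta_s$ is nonincreasing.

For $s$ of level $j$, Lemma 2.1 with $h=h_j$ gives $r_s\le H(\Delta_s+E_j)/h_j\le2H\Delta_s/h_j$. By (3.10),
$$\Delta_s-\Delta_{s+1}\ge\min\Big\{\frac{E_j}2,\ \frac{kh_j^2}{16KH^2}\Big\}.$$
Since $E_{j-1}-E_j\le3E_j$, it follows that
$$n_j\le7+\frac{48KH^2\Lambda}{k}\cdot\frac{\omega(h_j)}{h_j}.\tag{4.2}$$

Let $\ell_j$ be the sum of $a_{s+1}$ over the indices $s$ of level $j$. By (3.6), the sum of the squares of these numbers is at most $4kE_j/m$. Use the Cauchy–Schwarz inequality, (4.2) and $\Lambda\omega(h_j)/h_j\ge\omega(1)$. We obtain
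$$\ell_j\le C_0\Lambda\,\omega(h_j),\qquad C_0=2m^{-1/2}\big(7k/\omega(1)+48KH^2\big)^{1/2}.\tag{4.3}$$
If $\Delta_s=0$, then $a_{s+1}=0$ by (3.6). We also record that
$$\omega(h_j)\le\frac1{\ln2}\int_{h_j}^{h_{j-1}}\frac{\omega(h)}h\,dh,\qquad\frac{\omega(h_j)}{h_j}\le2\int_{h_j}^{h_{j-1}}\frac{\omega(h)}{h^2}\,dh.\tag{4.4}$$

Next we prove boundedness. Under B it follows from (3.11). Assume B′ and (4.1), so that $\sum_j\omega(h_j)<\infty$ by (4.4), and suppose that $\{\lambda^s\}$ is unbounded. Then there are finite $T$ for which $\Lambda:=1+\|\lambda^{T+1}\|_1$ is arbitrarily large and dominates all $1+\|\lambda^s\|_1$ with $s\le T$.

For large $\Lambda$ we have $\Delta_1\le E_0$, so every $s\in[1,T]$ with $\Delta_s>0$ has a level. Level $j$ is empty unless $h_j\omega(h_j)<\Delta_1/\Lambda$. Hence (4.3) gives
$$\Lambda-1-\|\lambda^1\|_1\le\sqrt q\,C_0\Lambda\sum_{j:\ h_j\omega(h_j)<\Delta_1/\Lambda}\omega(h_j).$$
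The sum is a tail of a convergent series and tends to $0$ as $\Lambda\to\infty$. This is a contradiction.

From now on $\Lambda$ is admissible and $T=\infty$. Choose $J\ge1$ with $\varepsilon\le h_J<2\varepsilon$.

1) Let $S=1+n_1+\dots+n_J$. Since $\Delta_1\le E_0$, we have $\Delta_s\le E_J\le4\Lambda\varepsilon\omega(\varepsilon)$ for $s\ge S$. For these $s$, Lemma 2.1 with $h=h_J$ gives $r_s\le2H\Lambda\omega(h_J)\le4H\Lambda\omega(\varepsilon)$. By (4.2) and (4.4),
$$S\le1+7\log_2(1/\varepsilon)+96KH^2\Lambda k^{-1}I(\varepsilon)\le N(\varepsilon).$$

2) Let $S'=\lceil\omega(h_J)/(kh_J)\rceil$. By (4.4), $S'\le1+2I(\varepsilon)/k$, so $S+S'\le N(\varepsilon)$. By (3.6),
$$m\sum_{s=S+1}^{S+S'}a_s^2\le k\Delta_S\le k\Lambda h_J\omega(h_J)\le S'k^2\Lambda h_J^2 .$$
Hence $a_l\le2k\varepsilon\sqrt{\Lambda/m}$ for some $l\in[S+1,S+S']$. For $s\ge N(\varepsilon)$, Lemmas 3.3 and 3.4 give
$$e_s\le2\Lambda Kk^{-1}\Gamma a_l\le C_1\varepsilon.$$

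3) For $s\ge S$, (4.3), (4.4) and $\omega(2h)\le2\omega(h)$ give
$$\sum_{l\ge s}a_{l+1}\le\sum_{j>J}\ell_j\le\frac{C_0\Lambda}{\ln2}\int_0^{h_J}\frac{\omega(h)}h\,dh\le\frac{2C_0\Lambda}{\ln2}\int_0^{\varepsilon}\frac{\omega(h)}h\,dh .$$
So the dual sequence converges with the stated bound. Its limit lies in $L^*$ by 1). ∎

**Remark 4.1.** For $0<\varepsilon<\eta\le1$ we have $\varepsilon I(\varepsilon)\le\omega(\eta)+\varepsilon\omega(1)/\eta$. Hence $N(\varepsilon)=o(1/\varepsilon)$ for every modulus, and $e_s$ and $\Delta_s$ are $o(1/s)$ for fixed $k$. Moreover, the convex function
$$\pi(x)=\max\{0,\ f(x)-f^*,\ -c_1(x),\dots,-c_q(x)\}$$
has zero set $X^*$, so its level sets are bounded. Since $\pi(x^s)\le e_s\to0$, the primal sequence is bounded and $\rho(x^s,X^*)\to0$.

**Corollary 4.2** *Let A and B′ hold, let $\psi\in\Psi_1$, and let $\omega(h)=\mu h^\nu$ with $0<\nu<1$ be a modulus of the problem. For any fixed $k>0$,*
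$$e_s=\mathcal O\big(s^{-\frac1{1-\nu}}\big),\qquad\Delta_s=\mathcal O\big(s^{-\frac{1+\nu}{1-\nu}}\big),\qquad\|\lambda^s-\lambda^\infty\|=\mathcal O\big(s^{-\frac\nu{1-\nu}}\big).$$

**Proof.** Here $N(\varepsilon)\le C\varepsilon^{\nu-1}$ for some $C$. For large $s$, apply Theorem 4.1 with $\varepsilon=(C/s)^{1/(1-\nu)}$. ∎

## 5 Linear Rate of Convergence

For Lipschitz gradients, $I(\varepsilon)=\mu\ln(1/\varepsilon)$. In this case we obtain an explicit ratio and avoid the constant $\Gamma$. Under B we can also drop property $3^o$.

**Theorem 5.1** *Let A hold, and let $\omega(h)=\mu h$ be a modulus of the problem. Such a $\mu$ exists, for instance, when $f$ and all $c_i$ are $C^2$. Assume that*

*(i) $\psi\in\Psi_0$ and B holds, or (ii) $\psi\in\Psi_1$ and B′ holds.*

*Then for any $k>0$ and $\lambda^0\in\mathbb R^q_{++}$ an admissible $\Lambda$ exists, and with*
$$\theta=\Big(1+\frac{k}{16KH^2\Lambda\mu}\Big)^{-1}<1$$
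*the following hold.*

1) *$\Delta_{s+1}\le\theta\,\Delta_s$ for all $s\ge1$.*

2) *$e_s\le2\Lambda Kr_0\,k^{-1}\,\theta^{(s-2)/2}$ for all $s\ge2$.*

3) *The dual sequence converges to some $\lambda^\infty\in L^*$, and $\|\lambda^s-\lambda^\infty\|=\mathcal O(\theta^{s/2})$.*

*Under B one can choose $\Lambda$ independently of $k\ge1$, so that $\theta=\mathcal O(1/k)$.*

**Proof.** The dual sequence is bounded by (3.11) in case (i), and by Theorem 4.1 in case (ii). The last assertion also follows from (3.11).

1) We may assume $\Delta_s>0$. Since $\Delta_s\le\Delta_1\le\Lambda\mu$, we can take $h=\sqrt{\Delta_s/(\Lambda\mu)}$ in Lemma 2.1. This gives
$$r_s^2\le4H^2\Lambda\mu\,\Delta_s.\tag{5.1}$$
Put $\kappa=4KH^2\Lambda\mu/k$. Inequality (3.9) with $\tau=1/(1+2\kappa)$ yields
$$\frac{\Delta_{s+1}}{\Delta_s}\le1-\tau+\kappa\tau^2=\frac{\kappa(3+4\kappa)}{(1+2\kappa)^2}\le\frac{4\kappa}{1+4\kappa}=\theta .$$

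2) By (3.6), part 1) and Lemma 3.2, we have $D_s\le k\Delta_{s-1}\le Kr_0^2\theta^{s-2}$. Now apply Lemma 3.3.

3) By (5.1), $r_s=\mathcal O(\theta^{s/2})$. It therefore suffices to prove $a_s=\mathcal O(\theta^{s/2})$. In case (ii) this follows from $ma_s^2\le D_s$.

In case (i), (3.5) gives $\sum_{\delta_i^s<0}(\delta_i^s)^2\le D_s/m$, so it remains to bound the positive components of $\delta^s$. Define $w\in\mathbb R^q$ by
$$w_i=c_i(x^*)+(\nabla c_i(x^*),\hat x-x^*)\ge c_i(\hat x)>0 .$$
By (2.1), $(w,\lambda)=(\nabla f(x^*),\hat x-x^*)$ for every $\lambda\in L^*$. Hence $|(w,\delta^s)|\le\|w\|(r_s+r_{s-1})$, and
$$\sum_{\delta_i^s>0}w_i\delta_i^s\le\|w\|\big(r_s+r_{s-1}+\sqrt{D_s/m}\big)=\mathcal O(\theta^{s/2}).$$
Since all $w_i$ are positive, the proof is complete. ∎

**Corollary 5.2** *Let A hold, let $f$ and all $c_i$ be real analytic, and assume (i) or (ii). Then $\rho(x^s,X^*)\to0$ at an R-linear rate.*

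**Proof.** As in Remark 4.1, $\pi(x^s)\le e_s$, and some closed ball contains $X^*$ and all $x^s$. On this ball $\pi$ and $\rho(\cdot,X^*)$ are continuous subanalytic functions with the same zero set. The Łojasiewicz inequality [4, Theorem 6.4] gives $C,\alpha>0$ such that $\rho(x,X^*)\le C\pi(x)^\alpha$ on the ball. Apply part 2) of Theorem 5.1. ∎

**Remark 5.1.** For a linear program satisfying A, the proof of Lemma 2.1 works with $\omega\equiv0$ and gives $r_s\le H\Delta_s$. Then (3.10) shows that $\Delta_s\to0$, and (3.9) with $\tau=1$ gives
$$\Delta_{s+1}\le KH^2k^{-1}\Delta_s^2,\qquad s\ge1,$$
for every $\psi\in\Psi_0$. So the quadratic rate of [17, Theorem 6.1] needs neither dual uniqueness nor a kernel that is finite at zero. Rates of this kind for particular methods appear in [1, 20, 21].

## 6 Lower Bounds

Fix a modulus $\omega$ and $0\le\varepsilon\le1/2$. Let $(\mathcal P_\varepsilon)$ be the problem with $n=q=1$, $c(x)=x$, $f(0)=0$ and
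$$f'(x)=1+\omega(1)-\omega\big(\min\{1,\max\{0,-x-\varepsilon\}\}\big).$$
The function $f'$ is continuous and nondecreasing, with values in $[1,1+\omega(1)]$. Thus A and B hold, $x^*=0$, and the only multiplier is $\lambda^*=1+\omega(1)$. Also (2.2) holds, and (2.3) holds with $H=1$.

We start from $\lambda^0=1$. Since $\lambda^s=f'(x^s)\le\lambda^*$ for $s\ge1$, and $\Delta_1\le\Delta_0\le2\omega(1)$, the number $\Lambda=2+\omega(1)$ is admissible. Hence the constants in $N(\cdot)$ and $C_1$ are the same for all these problems.

**Theorem 6.1** *Let $\psi\in\Psi_1$ and $k>0$, and apply the NR method to $(\mathcal P_\varepsilon)$ with $\lambda^0=1$.*

1) *If $0<\varepsilon\le1/2$, then $\mathrm v_s>\varepsilon$ for all $1\le s<\dfrac{m}{4k}\,I(\varepsilon)$.*

2) *If $\varepsilon=0$ and $\omega(h)=\mu h^\nu$ with $0<\nu<1$, then for all $s\ge1$*
$$\mathrm v_s\ge b_s,\qquad|\lambda^s-\lambda^*|\ge\mu b_s^\nu,\qquad\Delta_s\ge\frac{\mu\nu}{1+\nu}\,b_s^{1+\nu},$$
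*where $b_s=\big(1+\frac{(1-\nu)ks}{m\mu\nu}\big)^{-1/(1-\nu)}$.*

**Proof.** Put $y_s=\lambda^*-\lambda^s\in[0,\omega(1)]$, so that $y_0=\omega(1)$. If $x^s>0$, then $\lambda^s=f'(x^s)=\lambda^*$, while (3.2) gives $\lambda^s<\lambda^{s-1}\le\lambda^*$. This is impossible. Hence $x^s=-\mathrm v_s\le0$, and by (3.5),
$$0\le y_{s-1}-y_s\le k\mathrm v_s/m,\qquad y_s=\omega\big(\min\{1,\max\{0,\mathrm v_s-\varepsilon\}\}\big).$$
If $\varepsilon=0$, then $y_s=0$ would force $\mathrm v_s=0$ and $y_{s-1}=0$. So in that case all $y_s$ are positive.

If $y_s<y_{s-1}$, then $y_s<\omega(1)$. Therefore $\mathrm v_s\le\varepsilon+\omega^{-1}(y_s)\le\varepsilon+\omega^{-1}(u)$ for $u\in[y_s,y_{s-1}]$. The integral of $1/(\varepsilon+\omega^{-1}(u))$ over this interval is thus at most $k/m$. Summing over the steps, we obtain
$$\int_{y_s}^{\omega(1)}\frac{du}{\varepsilon+\omega^{-1}(u)}\le\frac{ks}m.\tag{6.1}$$

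1) If $\mathrm v_s\le\varepsilon$, then $y_s=0$. Use $1/(\varepsilon+b)\ge\int_b^1(\varepsilon+h)^{-2}dh$ with $b=\omega^{-1}(u)$, and change the order of integration. Then (6.1) gives
$$\frac{ks}m\ge\int_0^1\frac{\omega(h)}{(\varepsilon+h)^2}\,dh\ge\frac14\,I(\varepsilon).$$

2) Let $b=\min\{1,\mathrm v_s\}$, so that $y_s=\mu b^\nu$. Inequality (6.1) reads $\mu\nu(b^{\nu-1}-1)/(1-\nu)\le ks/m$, that is, $b\ge b_s$. It remains to note that
$$\Delta_s=\int_{x^s}^0(f'(x)-\lambda^s)\,dx=\int_0^b\mu(b^\nu-h^\nu)\,dh=\frac{\mu\nu}{1+\nu}\,b^{1+\nu}.\qquad∎$$

We now compare the two bounds. For $\varepsilon\le1/2$ we have $\ln(1/\varepsilon)\le I(\varepsilon)/\omega(1)$. For $C\ge1$ we also have
$$I(\varepsilon/C)\le I(\varepsilon)+C\omega(\varepsilon)/\varepsilon\le(1+2C)\,I(\varepsilon).$$
So Theorem 4.1 guarantees $e_s\le\varepsilon$ after $\mathcal O(I(\varepsilon))$ steps.

Fix $\psi\in\Psi_1$, $k$, $\omega$, and upper bounds on $q$, $H$ and $\Lambda$ large enough to admit the examples above. Among the problems satisfying A and B with these parameters, the worst-case number of steps needed to reach and keep $e_s\le\varepsilon$ is therefore of exact order $I(\varepsilon)$ as $\varepsilon\to0$. For a general modulus the hard problem depends on $\varepsilon$. For a Hölder modulus, the single problem $(\mathcal P_0)$ attains all three exponents of Corollary 4.2.

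**Remark 6.1.** Let $f(x)=x^2/2$, $c(x)=x$ and $\psi\in\Psi_0$. Then $\lambda^s=x^s=\xi\lambda^{s-1}$, where $\xi\in(0,1)$ is the unique positive root of $\xi=\psi'(k\xi)$. Hence $\Delta_{s+1}=\xi^2\Delta_s$, and no $\psi\in\Psi_0$ gives a superlinear rate on all $C^2$ problems. For the logarithmic transformation, truncated or not, $k\xi^2=1-\xi\to1$ as $k\to\infty$. So the order $1/k$ of the ratio in Theorem 5.1 cannot be improved for the class as a whole.

## 7 Concluding Remarks

The linear rate of the NR method in the multipliers and in the residuals does not depend on second order conditions. The dual optimal set is a polyhedron, and Lipschitz gradients force the dual function to fall off at least quadratically near it. For the primal distance $\rho(x^s,X^*)$, we have proved a rate only for analytic data.

Several questions remain open here.

- Like [17, Theorem 4.1], our results assume exact minimization in (3.1). It would be useful to find a computable stopping rule that preserves them.
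- The constant $\Gamma$ grows doubly exponentially with $q$. It enters only the bounds on $e_s$ obtained from part 2) of Theorem 4.1, and we do not know its best value.
- The unmodified exponential and barrier transformations are covered only for Lipschitz gradients, and outside Linear Programming only under Slater's condition.
- The untruncated log-sigmoid and CHKS transformations violate $2^o$ and are not covered.
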